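# Continuous approximate saddle points in parametric minimax problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a jointly continuous family of quasiconvex-quasiconcave functions on closed convex sets in finite dimension, with a nonempty compact set of saddle points at some parameter value. We ask whether ε-saddle points can be chosen continuously near that value. Each of the two variables has a linear space of "neutral" directions. The answer is yes if neither space has dimension one, and it can be no in dimension one. These dimensions also give the least sizes of the finite sets in Tuy's coercivity conditions. An application is made to dual bounds in global optimization.

*Mathematics Subject Classification:* 49J35, 90C31, 90C26, 54C65.

*Key words and phrases:* Parametric minimax problem. Approximate saddle point. Continuous selection. Recession cone. Duality gap.

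## 1. Introduction

Let $C\subset\mathbb R^n$ and $D\subset\mathbb R^m$ be nonempty closed convex sets and let $\Omega$ be a metric space. Throughout, $F(u,x,y)$ is a jointly continuous real function on $\Omega\times C\times D$, quasiconvex in $x$ and quasiconcave in $y$. We write
$$v(u,y)=\inf_{x\in C}F(u,x,y),\qquad \eta(u)=\sup_{y\in D}v(u,y),\qquad \gamma(u)=\inf_{x\in C}\sup_{y\in D}F(u,x,y),$$
and call $(\bar x,\bar y)$ an *ε-saddle point* at $u$ if $\sup_{y\in D}F(u,\bar x,y)-v(u,\bar y)\le\varepsilon$.

Suppose the saddle points at $u^*$ form a nonempty compact set. Golshtein's stability theorem (see [17, Corollary 5]) says that near $u^*$ saddle points exist, the saddle value is continuous, and the set of saddle points is usc (upper semi-continuous) in $u$. Tuy [17] split the hypothesis into two halves. At a point $u$, the first half reads:

**(N)** For some nonempty finite set $N\subset D$ and some real $\beta>\eta(u)$, the set $\{x\in C\mid \max_{y\in N}F(u,x,y)\le\beta\}$ is nonempty and compact.

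We call such an $N$ a *test set*. The second half, **(M)**, is (N) for $-F$ with the roles of $x$ and $y$ exchanged.

Upper semi-continuity still allows exact saddle points to jump. Can one at least follow ε-saddle points continuously? By symmetry it is enough to treat the second variable. Given $\alpha<\gamma(u^*)$, we seek a continuous map $y(u)\in D$, called a *rule*, such that for all $u$ near $u^*$
$$F(u,x,y(u))\ge\alpha\qquad\forall x\in C.\tag{1}$$
Dual bounds in decomposition methods [2] rest on inequalities of this kind.

If $C$ is compact, a constant rule will do. For convex-concave $F$, Theorem 6 of [17] gives a constant rule when a single function $F(u^*,\cdot,y)$ is coercive, which is more than (N) requires. Under (N) alone, $v(u,y)$ need only be usc in $u$. Hence (1) follows neither from graph approximation of the saddle point map [4] nor from selection results for approximate minimizers of functions continuous in the parameter [6]. The later stability results known to us [18], [5] concern the value and the upper semi-continuity of the solution sets. For convex-concave $F$, a rule can be derived from the continuity of conjugation [1], [13] and Michael's theorem, and we claim no novelty for that case.

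In general the answer is negative. Let $\phi$ be a smooth, odd, nondecreasing function that vanishes on $[-1,1]$ and has $\phi(2)>1$. Take
$$F(u,x,y)=x(\phi(y)-u),\qquad |u|\le1,\quad x\in\mathbb R,\quad |y|\le2 .\tag{2}$$
Golshtein's hypothesis holds at every $u$. But $v(u,y)=-\infty$ unless $\phi(y)=u$, so any $y(u)$ satisfying (1) must jump at $u=0$.

Our main result is that this failure belongs to dimension one only. Assuming (N) at $u$, let $L(u)$ be the set of vectors $d$ such that, for every $y\in D$, either $d$ or $-d$ is a recession direction of $\{x\in C\mid F(u,x,y)\le\gamma(u)\}$. We prove the following.

1. The set $L(u)$ is a linear space. If $\ell(u)$ is its dimension, the least size of a test set is exactly $\ell(u)+1$. Steinitz's theorem [15] gives only the bound $2n$.
2. Under (N) at $u^*$, a rule satisfying (1) exists whenever $\ell(u^*)\ne1$. Nothing is assumed about $\ell(u)$ for $u\neq u^*$.
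3. If (N) holds and $\ell\ne1$ throughout $\Omega$, one rule suffices on all of $\Omega$. If $\ell=1$ is allowed, the maximum over $n+1$ rules suffices, and $n$ rules may fail.

Section 2 collects auxiliary facts. Section 3 studies $L(u)$ for a fixed parameter, and Section 4 proves the main theorem. Section 5 deals with the exceptional dimension and with global rules. Section 6 applies the results to decomposition. We do not treat the semi-continuous or infinite-dimensional settings of [17].

## 2. Bounding Sets

The function $v(u,y)$ is jointly usc and is quasiconcave in $y$. For a nonempty compact set $N\subset D$ put
$$F_N(u,x)=\max_{y\in N}F(u,x,y),\qquad w(u,N)=\inf_{x\in C}F_N(u,x).$$
By Sion's minimax theorem [14], every nonempty compact convex set $V\subset D$ satisfies
$$w(u,V)=\max_{y\in V}v(u,y).\tag{3}$$
We need three more classical results.

- *Klee–Berge* [8], [3]. If $k\ge2$ compact convex sets in $\mathbb R^m$ have a convex union, and every $k-1$ of them have a common point, then all of them have a common point.
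- *KKM* [9]. If closed sets $A_0,\dots,A_k$ and points $y^0,\dots,y^k$ satisfy $\operatorname{conv}\{y^j\mid j\in J\}\subset\bigcup_{j\in J}A_j$ for every index set $J$, then the sets $A_j$ have a common point.
- *Michael* [11]. If $Y$ is a lsc (lower semi-continuous) map from a metric space to the nonempty subsets of $\mathbb R^m$, then $\operatorname{cl\,conv}Y$ has a continuous selection.

Under (N), $\gamma(u)=\eta(u)$ is finite and the set $C^*(u)$ of minimizers of $\sup_{y}F(u,\cdot,y)$ is nonempty and compact [17, Theorem 2]. Conversely, suppose $\gamma(u)$ is finite and $C^*(u)$ is nonempty and bounded. Then the recession cones of the sets $\{F(u,\cdot,y)\le\beta\}$, $y\in D$, $\beta>\gamma(u)$, meet only in $0$. By compactness of the unit sphere, finitely many of them already do so, and (N) follows.

We say that $N$ is *β-bounding at $u$* if $w(u,N)<\beta$ and the set $\{x\in C\mid F_N(u,x)\le\beta\}$ is bounded. The next lemma is a finite-dimensional form of [17, Theorem 1].

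**Lemma 1.** *If $N$ is β-bounding at $u_0$, then it is β-bounding at all $u$ near $u_0$, and $w(u,N)$ is finite and continuous there. Moreover, $N$ is β-bounding at $u$ for some $\beta$ if and only if $F_N(u,\cdot)$ has a nonempty bounded set of minimizers.*

*Proof.* Take $x^0$ with $F_N(u_0,x^0)<\beta$, and a closed ball $B$ whose interior contains the β-level set. For $u$ near $u_0$ we have $F_N(u,x^0)<\beta<F_N(u,x)$ for all $x\in C\cap\partial B$. The β-level set at $u$ is convex, so it lies in $B$. Thus $w(u,N)$ is the minimum of $F_N(u,\cdot)$ over $C\cap B$, which is continuous in $u$.

If the minimizers form a nonempty bounded set, enclose them in the interior of a closed ball $B$. Any $\beta$ above the minimum and below all values on $C\cap\partial B$ then has a bounded level set. The converse is clear. ∎

**Lemma 2.** *Let a finite set $N$ be β-bounding at $u_0$, let $z\in D$, and let $\alpha<\min\{\beta,v(u_0,z)\}$. Then for some $\lambda\in[0,1]$ the set $N_\lambda=(1-\lambda)N+\lambda z$ satisfies $w(u,N_\lambda)>\alpha$ for all $u$ near $u_0$.*

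*Proof.* If $w(u_0,N)>\alpha$, take $\lambda=0$ and use Lemma 1. Otherwise fix $\alpha'$ with $\alpha<\alpha'<\min\{\beta,v(u_0,z)\}$. We have $F(u_0,x,z)>\alpha'$ for all $x$. By quasiconcavity, $F_{N_\lambda}(u_0,x)\le\alpha'$ therefore implies $F_N(u_0,x)\le\alpha'$.

So the $\alpha'$-level sets of all the functions $F_{N_\lambda}(u_0,\cdot)$ lie in one compact set, and $\min\{w(u_0,N_\lambda),\alpha'\}$ is continuous in $\lambda$. It is at most $\alpha$ for $\lambda=0$ and equals $\alpha'$ for $\lambda=1$. Choose $\lambda$ with $\alpha<w(u_0,N_\lambda)<\alpha'$. Then $N_\lambda$ is $\alpha'$-bounding at $u_0$, and Lemma 1 applies. ∎

## 3. The Neutral Space

A *cone field* on a nonempty convex set $V\subset\mathbb R^m$ assigns to each $y\in V$ a closed convex cone $R(y)\subset\mathbb R^n$ in such a way that:

(R1) the graph of $R$ is closed in $V\times\mathbb R^n$;

(R2) $R(c)\subset R(a)\cup R(b)$ whenever $c\in[a,b]\subset V$;

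(R3) $\bigcap_{y\in V}R(y)=\{0\}$.

For $d\ne0$ the set $W(d)=\{y\in V\mid d\notin R(y)\}$ is then nonempty, convex and open in $V$. A vector $d$, and the line it spans, are called *neutral* if $d\in R(y)\cup(-R(y))$ for every $y\in V$.

The proof of the next lemma carries the connectedness argument of [16], [17] over to the unit sphere. There a convex cone has a disconnected trace only if it is a line.

**Lemma 3.** *Let $R$ be a cone field on $V$.*

*(i) If a closed convex cone $Q$ contains no neutral line, then $R(y)\cap Q=\{0\}$ for some $y\in V$.*

*(ii) The neutral vectors form a linear space.*

*Proof.* We first show that for any closed convex cone $Q$:

(∗) If $R(a)\cap R(b)\cap Q=\{0\}$, then for some $c\in[a,b]$ the cone $R(c)\cap Q$ is either $\{0\}$ or a line with one half in $R(a)$ and the other half in $R(b)$.

Let $S(c)$ be the set of unit vectors in $R(c)\cap Q$, and suppose it is nonempty for every $c\in[a,b]$. The compact sets $S(a)$ and $S(b)$ are disjoint, and $S(c)\subset S(a)\cup S(b)$. The points $c$ for which $S(c)$ meets $S(a)$ form a nonempty closed set, by (R1), and the same holds for $S(b)$. These two sets cover $[a,b]$, so they intersect. At a common point $S(c)$ is disconnected, which proves (∗).

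(i) Suppose first that $R(a)\cap R(b)\cap Q=\{0\}$, and take $c$ from (∗). We are done unless $R(c)\cap Q$ is a line $\mathbb Rd$. This line is not neutral, so some $R(b')$ contains neither $d$ nor $-d$. Apply (∗) to the pair $c,b'$. A line in $Q$ with one half in $R(c)$ must be $\mathbb Rd$, which has no half in $R(b')$. Hence this time we obtain the cone $\{0\}$.

In general, (R3) and compactness of the sphere give $y^1,\dots,y^k$ with $Q\cap R(y^1)\cap\dots\cap R(y^k)=\{0\}$. If $k\ge2$, apply the case just treated to the cone $Q\cap\bigcap_{i\ge3}R(y^i)$. This replaces $y^1,y^2$ by one point. Repeating the step, we reach $k=1$.

(ii) Multiples of neutral vectors are neutral. Let $P$ be a plane spanned by two neutral vectors. Then every cone $R(y)\cap P$ is two-dimensional. Suppose that for some $d\in P$ the cone $R(a)$ contains neither $d$ nor $-d$. Then $R(a)\cap P$ contains no half-plane, and hence no line. By (i) there is $b$ with $R(b)\cap R(a)\cap P=\{0\}$. Now (∗) gives a cone $R(c)\cap P$ of dimension at most one, a contradiction. ∎

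For the rest of this section we fix a parameter at which (N) holds, with some level $\beta_0$, and omit it from the notation. After a translation, $0\in C^*$. For $\beta\ge\gamma$ let
$$R_\beta(y)=\{d\mid td\in C\ \text{and}\ F(td,y)\le\beta\ \text{for all } t\ge0\}.$$
This is the recession cone of $\{F(\cdot,y)\le\beta\}$.

Property (R1) follows from continuity. To check (R2), let $d\in R_\beta(c)$ with $c\in[a,b]$. By quasiconcavity, one of the level sets at $a$ and $b$ contains $td$ for arbitrarily large $t$. It also contains $0$, so it contains the whole ray. Finally, (R3) holds for $\beta\le\beta_0$. Thus $R_\beta$ is a cone field on $D$ for $\gamma\le\beta\le\beta_0$. Denote its neutral space by $L_\beta$. The set $L$ of the Introduction is $L_\gamma$.

**Theorem 1.** *Under (N), the set $L$ is a linear subspace of the lineality space of $C$. The least number of points in a test set is $\ell+1$, where $\ell=\dim L$.*

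*Proof.* Lemma 3 shows that $L$ is a subspace. If $0\ne d\in L$, then some $R_\gamma(y)$ omits $-d$ and hence contains $d$. So $L\subset C$.

The spaces $L_\beta$ increase with $\beta$, and their intersection over $\beta>\gamma$ is $L$. Indeed, if $d$ lies in this intersection, then for each $y$ one of $\pm d$ belongs to $R_\beta(y)$ for $\beta$ arbitrarily close to $\gamma$, and so belongs to $R_\gamma(y)$. We may therefore fix
$$\beta\in(\gamma,\beta_0]\quad\text{with}\quad L_\beta=L.\tag{4}$$

Cover $L$ by $\ell+1$ pointed polyhedral cones $P_0,\dots,P_\ell$. One can take the cones over the facets of a simplex centered at $0$, or $P_0=\{0\}$ if $\ell=0$. The cone $P_j+L^\perp$ contains no neutral line, so Lemma 3 gives $y^j\in D$ with
$$R_\beta(y^j)\cap(P_j+L^\perp)=\{0\},\qquad j=0,\dots,\ell.\tag{5}$$
The cones $P_j+L^\perp$ cover $\mathbb R^n$. Hence $\bigcap_jR_\beta(y^j)=\{0\}$, and $\{y^0,\dots,y^\ell\}$ is a test set.

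For the lower bound let $\ell\ge1$. The closed convex cone $R_\gamma(y)\cap L$ and its negative cover $L$, so this cone is either $L$ or a closed half-space of $L$. Any $\ell$ such half-spaces share a nonzero vector: take one in the boundary hyperplanes of the first $\ell-1$, and choose its sign to fit the last. Hence no test set has fewer than $\ell+1$ points. ∎

**Remark 1.** For convex-concave $F$, the neutral lines are exactly the lines through $0$ in $C$ on which every $F(\cdot,y)$ is affine. Such lines are clearly neutral. Conversely, let $d\neq0$ be neutral. For the field $R_\gamma$, the disjoint open sets $W(d)$ and $W(-d)$ cannot cover $\operatorname{ri}D$. So $F(\cdot,y_0)\le\gamma$ on $\mathbb Rd$ for some $y_0\in\operatorname{ri}D$. Given $y\in D$, write $y_0=\lambda y+(1-\lambda)y'$ with $y'\in D$ and $0<\lambda<1$. The convex function $\lambda F(\cdot,y)+(1-\lambda)F(\cdot,y')$ is bounded above on $\mathbb Rd$, so both terms are affine there.

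When $\ell\ge2$, test sets can be contracted to a single point of $D$. This is what fails in example (2).

**Lemma 4.** *Let $\ell\ge2$, let $\beta$ satisfy (4), and let $W(d)$ refer to the field $R_\beta$. There is a point $\bar y\in\operatorname{ri}D$ such that:*

*(a) $R_\beta(\bar y)=L$, and $F(x,\bar y)\le\gamma$ for all $x\in L$;*

*(b) $\bar y\in\operatorname{cl}W(d)$ for every $d\ne0$;*

*(c) for any linearly independent $d,e\in L$ there is a vector $a$ with $\bar y\pm a\in\operatorname{ri}D$ and*
$$\bar y+a\in W(d)\cap W(e),\qquad \bar y-a\in W(-d)\cap W(-e).$$

*Proof.* By (R1), condition (5) is open in $y^j$, so we may take $y^j\in\operatorname{ri}D$. Let $\Delta=\operatorname{conv}\{y^0,\dots,y^\ell\}$. Write
$$R_\beta(y)\cap L=\{d\in L\mid\langle h(y),d\rangle\le0\},$$
where $h(y)\in L$ is a unit vector or zero. By (R1), $h$ is continuous on the set where it is nonzero. By (R2),
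$$z\in[p,q],\quad h(z)=0,\quad h(p)\ne0,\quad h(q)\ne0\quad\Longrightarrow\quad h(q)=-h(p).\tag{6}$$

The $\ell+1$ vectors $h_j=h(y^j)$ positively span $L$. Hence any $\ell$ of them form a basis, and $\sum\mu_jh_j=0$ with all $\mu_j>0$. Define $d_i\in L$ by $\mu_j\langle h_j,d_i\rangle=1$ for $j\ne i$. Then $\mu_i\langle h_i,d_i\rangle=-\ell$. It follows that the $d_i$ span $L$ and sum to zero.

The closed sets $A_i=\{y\in\Delta\mid d_i\in R_\gamma(y)\}$ cover $\Delta$, since each $R_\gamma(y)$ contains a closed half-space of $L$. The set $\Delta_i=\operatorname{conv}\{y^j\mid j\ne i\}$ lies in $W(d_i)$, so it misses $A_i$. The KKM theorem now gives $\bar y\in\bigcap_iA_i$, and thus $L\subset R_\gamma(\bar y)$. Since $\bar y$ lies in no $\Delta_i$, Carathéodory's theorem shows that $\Delta$ is an $\ell$-simplex with $\bar y$ in its relative interior. By (5) and (R2), $R_\beta(\bar y)\cap L^\perp=\{0\}$. As $R_\beta(\bar y)$ is a convex cone containing $L$, this proves (a).

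We claim that $\bar y$ is the only zero of $h$ in $\Delta$. There are no zeros on the relative boundary $\bigcup_i\Delta_i$. Suppose $z\ne z'$ are two zeros, and cut $\Delta$ by a two-dimensional plane in $\operatorname{aff}\Delta$ through them. The line $zz'$ meets the boundary of the resulting polygon at points $p,q$, which divide it into two open arcs $J,J'$. Since $h(q)=-h(p)$, the set
$$Z=\{y\in J\mid\langle h(y),h(p)\rangle=0\}$$
is nonempty and compact.

Following chords through $z$ and through $z'$ gives two homeomorphisms $\pi,\pi':J\to J'$ that differ at every point. So $\tau=\pi^{-1}\circ\pi'$ has no fixed point, and it moves all points of the arc $J$ in the same direction. But (6) gives $h\circ\tau=h$, hence $\tau(Z)=Z$. This is impossible, and the claim follows.

By (6), $h$ is now constant on each segment $(\bar y,p]\subset\Delta$ and takes opposite values on opposite segments. If $d\notin L$, then $\bar y\in W(d)$ by (a). If $0\ne d\in L$, then $\langle h_j,d\rangle>0$ for some $j$, and $(\bar y,y^j]\subset W(d)$. This proves (b).

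For (c), apply Lemma 3(i) to the cone field $R_\beta$ on $\Delta$ and the cone generated by $d$ and $e$. It gives a point $p\in\Delta\cap W(d)\cap W(e)$. Take for $a$ a small positive multiple of $p-\bar y$. ∎

## 4. Existence of a Continuous Rule

We now let the parameter vary, and begin with constant rules.

**Theorem 2.** *Assume (N) at $u^*$, and let $\alpha<\gamma(u^*)$. There is a set $N\subset D$ of at most $\ell(u^*)+1$ points such that $w(u,N)>\alpha$ for all $u$ near $u^*$.*

*Proof.* Apply Lemma 2 to the test set of Theorem 1 and a point $z$ with $v(u^*,z)>\alpha$. ∎

**Remark 2.** The number $\ell+1$ cannot be lowered. Let $G(x,y)$ be any continuous convex-quasiconcave function satisfying (N), and put $F(u,x,y)=G(x,y)-\langle u,x\rangle$, with $u\in\mathbb R^n$ and $u^*=0$. If $|N|\le\ell(0)$, the cones $R_\gamma(y)$, $y\in N$, share a vector $d\ne0$. Then $w(td,N)=-\infty$ for every $t>0$.

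For $\ell\ge2$ we need a property that survives perturbation, although $\ell(u)$ itself may drop to one. It comes from the following planar lemma.

**Lemma 5.** *For $y=(s,t)\in[-1,1]^2$, let $K(y)\subset\mathbb R^n$ be a closed convex set containing $0$. Assume that $K(c)\subset K(a)\cup K(b)$ for $c\in[a,b]$, and that $\{y\mid x\in K(y)\}$ is closed for each $x$. Let $d,x^+,x^-$ satisfy*
$$d\notin K(1,\pm1),\quad -d\notin K(-1,\pm1),\quad x^+\notin K(\pm1,1),\quad x^-\notin K(\pm1,-1),$$
*and let $x^+,x^-\in K(0,0)$. Then there is no neighborhood of $(0,0)$ on which all the sets $K(y)$ contain the line $\mathbb Rd$.*

*Proof.* Each of the four displayed conditions extends from two corners to the side joining them. Let $W^\pm$ be the set of $y$ for which $K(y)$ does not contain the ray $\pm\mathbb R_+d$. These sets are convex, $W^+$ contains the right side, and $W^-$ contains the left side. Hence
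$$r(t)=\inf\{s\mid(s,t)\in W^+\},\qquad l(t)=\sup\{s\mid(s,t)\in W^-\}$$
are respectively convex and concave, and both are continuous on $(-1,1)$. On the open set $Z=\{(s,t)\mid |t|<1,\ l(t)<s<r(t)\}$ we have $K(y)+\mathbb Rd=K(y)$.

We show that $K$ is locally constant on $Z$. Let $z,z'\in Z$ lie on a segment from a point $p$ of the left side to a point $q$ of the right side, in the order $p,z,z',q$. If $x\in K(z')$, then
$$x+\tau d\in K(z')\subset K(z)\cup K(q)\qquad\forall\tau\in\mathbb R.$$
For large $\tau$ this point is outside $K(q)$, since $d$ is not a recession direction of $K(q)$. So it lies in $K(z)$, and therefore $x\in K(z)$. Using $p$ and $-d$ in the same way, we get $K(z)=K(z')$. Near a given point of $Z$, all lines of sufficiently small slope meet both vertical sides. Moving along lines of two such slopes gives local constancy.

Suppose the conclusion fails. Then $l(0)<0<r(0)$. The convex function $r-l$ is thus positive on $[0,1)$ or on $(-1,0]$, say on the former. The set $Z\cap\{t\ge0\}$ is then connected, contains $(0,0)$, and accumulates at the top side. On this set $x^+\in K(y)$. By closedness the same holds at a point of the top side, a contradiction. The other case uses $x^-$. ∎

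**Lemma 6.** *Assume (N) at $u^*$, with $0\in C^*(u^*)$ and $\ell(u^*)\ge2$. Let $\beta$ satisfy (4) at $u^*$, and put $C(u,y)=\{x\in C\mid F(u,x,y)\le\beta\}$. There are a neighborhood $U$ of $u^*$ and a bounded convex set $V$, open in $D$, such that:*

*(a) $V$ contains a finite set that is β-bounding at $u^*$;*

*(b) for $u\in U$ and $d\ne0$, the set $\{y\in V\mid\mathbb Rd\subset C(u,y)\}$ has empty interior in $D$.*

*Proof.* Take $\bar y$ from Lemma 4, and let $V$ be the intersection of $D$ with an open ball around $\bar y$. By Lemma 4(b), the complements of the cones $R_\beta(y)$, $y\in V$, cover the unit sphere. A finite subcover gives (a), whatever the radius.

Suppose (b) fails for arbitrarily small $U$ and $V$. Then there are $u_k\to u^*$, points $z_k\to\bar y$ in $D$, and unit vectors $d_k\to d$ such that $\mathbb Rd_k\subset C(u_k,y)$ for all $y\in D$ near $z_k$. In the limit $\mathbb Rd\subset C(u^*,\bar y)$, so $d\in L(u^*)$ by Lemma 4(a).

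Choose $e\in L(u^*)$ independent of $d$. Let $a^+$ and $a^-$ be given by Lemma 4(c) for the pairs $(d,e)$ and $(d,-e)$, and put
$$a(s,t)=\tfrac12(s+t)a^++\tfrac12(s-t)a^-.$$
For $s,t\in\{-1,1\}$ we have $\bar y+a(s,t)\in W(sd)\cap W(te)\cap\operatorname{ri}D$. So for a large fixed $\tau$, the function $F(u^*,\cdot,\bar y+a(s,t))$ exceeds $\beta$ at both $s\tau d$ and $t\tau e$.

For large $k$, the parallelogram $z_k+a([-1,1]^2)$ lies in $D$, and these eight strict inequalities persist with $u_k,z_k,d_k$ in place of $u^*,\bar y,d$. Since $\gamma(u^*)<\beta$, for large $k$ we also have $F(u_k,0,\cdot)<\beta$ on the parallelogram and, by Lemma 4(a), $F(u_k,\pm\tau e,z_k)<\beta$.

Lemma 5 therefore applies to $K(s,t)=C(u_k,z_k+a(s,t))$, the vector $\tau d_k$ and the points $x^\pm=\pm\tau e$. It contradicts the choice of $z_k$. ∎

We can now prove the main result.

**Theorem 3.** *Assume (N) at $u^*$ and $\ell(u^*)\ne1$. For every $\alpha<\gamma(u^*)$ there are a neighborhood $U$ of $u^*$ and a continuous map $y:U\to D$ such that*
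$$F(u,x,y(u))\ge\alpha\qquad\forall u\in U,\ \forall x\in C.$$

*Proof.* For $\ell(u^*)=0$ this is Theorem 2. Let $\ell(u^*)\ge2$, translate so that $0\in C^*(u^*)$, and take $\beta,U,V$ from Lemma 6. Shrink $U$ to an open neighborhood such that for every $u\in U$:

- $F(u,0,\cdot)<\beta$ on $\operatorname{cl}V$;
- $V$ contains a finite set that is β-bounding at $u$ (Lemma 1);
- $\eta(u)>\alpha$ (Theorem 2 and (3)).

For $y\in V$ let $R(u,y)$ be the recession cone of $C(u,y)$. A finite set $N\subset V$ is β-bounding at $u$ exactly when the cones $R(u,y)$, $y\in N$, meet only in $0$. Let $\Gamma(u)$ be the set of points of $V$ that have such a finite set in each of their neighborhoods.

*Step 1. The map $\Gamma$ is lsc on $U$ and has nonempty values.*

Let $V'$ be convex and open in $D$, with $\operatorname{cl}V'\subset V$, and suppose $V'$ contains a finite set that is β-bounding at $u$. We claim that
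$$\Gamma(u)\cap\operatorname{cl}V'\ne\emptyset.\tag{7}$$
The map $R(u,\cdot)$ is a cone field on $V'$. For $d\ne0$ the set
$$E(d)=\operatorname{cl}\{y\in V'\mid d\notin R(u,y)\}$$
is nonempty, compact and convex. By compactness of the sphere, any common point of all the $E(d)$ belongs to $\Gamma(u)$.

If there is no common point, take a minimal family $E(d_1),\dots,E(d_k)$ with empty intersection. By Lemma 3(i), the cone generated by $d_1,\dots,d_k$ must contain a line $\mathbb Rd$. The points of $V'$ outside $\bigcup_iE(d_i)$ form an open subset of $D$ on which $\mathbb Rd\subset C(u,y)$. By Lemma 6(b) this subset is empty. Hence $\bigcup_iE(d_i)=\operatorname{cl}V'$ is convex, contrary to the Klee–Berge theorem. This proves (7).

Taking for $V'$ a small convex neighborhood of the convex hull of a finite β-bounding set, we get $\Gamma(u)\ne\emptyset$. Taking for $V'$ a small ball in $D$ around a point of $\Gamma(u_0)$, and using Lemma 1, we get lower semi-continuity at $u_0$.

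*Step 2. Construction of a lsc map whose values satisfy (1).*

Let $Y(u)$ be the set of $z\in D$ for which there exist $y\in\Gamma(u)$ and $c\in(\alpha,\beta)$ with
$$v(u,z)\ge c,\qquad v(u,\cdot)<c\ \text{ on }[y,z]\setminus\{z\}.\tag{8}$$
The case $z=y$ is allowed. To see that $Y(u)\ne\emptyset$, choose $c\in(\alpha,\beta)$ with $c<\eta(u)$, and join a point of $\Gamma(u)$ to a point where $v(u,\cdot)\ge c$. Since $v$ is usc, this segment has a first point where $v(u,\cdot)\ge c$, and that point lies in $Y(u)$.

To prove that $Y$ is lsc, let $z\in Y(u_0)$, with $y,c$ as in (8), and let $\delta>0$. As $v$ is usc, there is $c'\in(\alpha,c)$ such that $v(u_0,\cdot)<c'$ on the compact set $\{y'\in[y,z]\mid\|y'-z\|\ge\delta\}$. For $\rho>0$ consider the convex set
$$T=\{y'\in D\mid\operatorname{dist}(y',[y,z])\le\rho\}.$$
By joint upper semi-continuity of $v$ and compactness, we can fix $\rho$ so that for all $u$ near $u_0$
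$$y'\in T,\quad v(u,y')\ge c'\quad\Longrightarrow\quad\|y'-z\|<\delta.\tag{9}$$

Since $y\in\Gamma(u_0)$, the set $T$ contains a finite set $N$ that is β-bounding at $u_0$. Lemma 2, applied with the point $z$, gives $N_\lambda\subset T$ with $w(u,N_\lambda)>c'$ for $u$ near $u_0$. By (3), applied to $\operatorname{conv}N_\lambda$, there is then $q_u\in T$ with $v(u,q_u)>c'$. By Step 1, for $u$ near $u_0$ there is also $p_u\in\Gamma(u)\cap T$.

The first point of $[p_u,q_u]$ at which $v(u,\cdot)\ge c'$ belongs to $Y(u)$. By (9) it lies within $\delta$ of $z$. Thus $Y$ is lsc.

Finally, $Y(u)$ lies in the closed convex set $\{y\in D\mid v(u,y)\ge\alpha\}$. Michael's theorem now supplies the rule. ∎

Under (M), let $\ell'(u)$ be the dimension of the neutral space of $-F$ with the roles of $x$ and $y$ exchanged. Applying Theorem 3 to both variables answers our question.

**Corollary.** *Suppose the saddle points at $u^*$ form a nonempty compact set, and that $\ell(u^*)\ne1$ and $\ell'(u^*)\ne1$. For every $\varepsilon>0$ there is a continuous map $(x(u),y(u))$ on a neighborhood of $u^*$ whose value at each $u$ is an ε-saddle point at $u$.*

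**Remark 3.** For $\langle x,y\rangle$ on $\mathbb R^n\times\mathbb R^n$ we have $\ell=\ell'=n$. So for $n\ge2$, every continuous quasiconvex-quasiconcave family with $F(u^*,x,y)=\langle x,y\rangle$ has continuous ε-saddle points near $u^*$. For $n=1$ this is false. The family
$$F(u,x,y)=x\big(\operatorname{sign}(y)\max\{|y|-|u_1|,0\}-u_2\big),\qquad u\in\mathbb R^2,$$
equals $xy$ at $u=0$ and forces a jump at every point $(u_1,0)$ with $u_1\ne0$.

## 5. The Exceptional Dimension

The flat piece of $\phi$ in (2) is not accidental. Consider the following condition at $u^*$.

**(A)** For all $u$ in some neighborhood of $u^*$ and all $x\in C$: if $F(u,x,\cdot)$ is constant on a nonempty open subset of $D$, then this constant is its maximum on $D$.

Condition (A) holds if $F$ is concave in $y$, semistrictly quasiconcave in $y$, or real analytic in $y$ on $\operatorname{ri}D$.

**Theorem 4.** *If (N) and (A) hold at $u^*$, the conclusion of Theorem 3 holds for any value of $\ell(u^*)$.*

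*Proof.* Let $N,\beta$ be given by (N). Call a compact convex set $V\subset D$ with $\operatorname{aff}V=\operatorname{aff}D$ a *cell at $u$* if $\alpha<w(u,V)<\beta$ and $F_V(u,\cdot)$ has a nonempty bounded set of minimizers. By Lemma 1, a cell at one parameter is a cell at all nearby parameters. We get a cell at $u^*$ by letting $V$ contain $N$ and a point where $v(u^*,\cdot)>\alpha$.

Let $U$ be an open neighborhood of $u^*$ on which cells exist, $N$ is β-bounding, and the property in (A) holds. Let $Y(u)$ be the set of points that maximize $v(u,\cdot)$ over some cell at $u$. By (3), $Y(u)$ is nonempty and $v(u,\cdot)>\alpha$ on it. In view of Michael's theorem, it remains to show that $Y$ is lsc.

Let $z$ maximize $v(u_0,\cdot)$ over a cell $V$ at $u_0$, and put $c=v(u_0,z)=w(u_0,V)$. It suffices to show that $V_\theta=(1-\theta)z+\theta V$ is a cell at $u_0$ for every $\theta\in(0,1)$, since $Y(u)$ then meets $V_\theta$ for $u$ near $u_0$.

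As $z\in V_\theta\subset V$, we have $w(u_0,V_\theta)=c$, and this infimum is attained. If the minimizers were unbounded, one of them, $x$, would satisfy both $F_V(u_0,x)>c$ and $F_N(u_0,x)>\beta$. The set $O=\{y\in\operatorname{ri}V\mid F(u_0,x,y)>c\}$ is then nonempty and open in $\operatorname{aff}D$. On $(1-\theta)z+\theta O$, the function $F(u_0,x,\cdot)$ is at least $c$ by quasiconcavity and at most $c$ by the choice of $x$. This contradicts (A). ∎

We turn to rules defined on the whole parameter space.

**Theorem 5.** *Assume (N) at every point of $\Omega$, and let $\alpha:\Omega\to\mathbb R$ be continuous with $\alpha(u)<\gamma(u)$ for all $u$.*

*(i) If at each point either $\ell\ne1$ or (A) holds, there is a continuous map $y:\Omega\to D$ with $F(u,x,y(u))\ge\alpha(u)$ on $\Omega\times C$.*

*(ii) In all cases there are $n+1$ continuous maps $y^0,\dots,y^n:\Omega\to D$ with $\max_iF(u,x,y^i(u))\ge\alpha(u)$ on $\Omega\times C$.*

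*Proof.* (i) Apply Theorem 3 or Theorem 4 at each $u_0$, with a constant strictly between $\alpha(u_0)$ and $\gamma(u_0)$. This gives local rules satisfying the required inequality. Combine them by a locally finite partition of unity. Quasiconcavity in $y$ preserves the inequality.

(ii) Cover $\mathbb R^n$ by pointed polyhedral cones $P_0,\dots,P_n$, and fix $i$. Given $u_0$, let $B$ be a closed ball centered at $0$ that meets $C^*(u_0)$. The restriction of $F$ to $x\in C\cap(P_i+B)$ satisfies (N) at $u_0$, with the same value $\gamma(u_0)$. Its neutral space is $\{0\}$, because $P_i+B$ contains no line.

By Theorem 2, some $y\in D$ satisfies $F(u,x,y)\ge\alpha(u)$ for all $x\in C\cap P_i$ and all $u$ near $u_0$. A partition of unity yields a continuous map $y^i$ satisfying this inequality on $\Omega\times(C\cap P_i)$. ∎

In particular, if the hypotheses of the Corollary hold at every point, the saddle value is continuous, and (i) gives continuous ε-saddle points on all of $\Omega$.

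If $\ell\le1$, two constant rules suffice locally, by Theorem 2. Even so, the number $n+1$ in (ii) cannot be lowered.

**Theorem 6.** *Let $n\ge1$, let $C=\mathbb R^n$, and let $D$ be the closed ball of radius $2$ around $0$ in $\mathbb R^n$. There are a compact convex set $\Omega$ in a Euclidean space and a continuous function $F$, convex in $x$ and quasiconcave in $y$, with the following properties. At every $u$, conditions (M) and (N) hold, $\gamma(u)=0$ and $\ell(u)\le1$. For any continuous maps $y^1,\dots,y^n:\Omega\to D$ there is a parameter $u$ with*
$$\inf_{x\in C}\max_{1\le i\le n}F(u,x,y^i(u))=-\infty .$$

*Proof.* Let $\Omega$ consist of the pairs $u=(A,b)$, where $A$ is a symmetric positive semidefinite $n\times n$ matrix of trace one and $\|b\|\le1$. Let $\lambda$ be the largest eigenvalue of $A$, let $\theta$ be a corresponding unit eigenvector, and put $\rho=\max\{2\lambda-1,0\}$. With $\phi$ as in (2), define
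$$F(u,x,y)=\|x\|^2-\rho\langle\theta,x\rangle^2+\rho\langle\theta,x\rangle\big(\phi(\langle\theta,y\rangle)-\langle\theta,b\rangle\big).$$
This expression is even in $\theta$, and $\lambda$ is a simple eigenvalue when $\rho>0$. So $F$ is well defined and continuous. It is convex in $x$. It is monotone in $\langle\theta,y\rangle$, hence quasiconcave in $y$.

We have $F(u,0,y)=0$, while the choices $y=\pm2\theta$ show that $\sup_yF(u,x,y)>0$ for $x\ne0$. Thus $\gamma(u)=0$, $C^*(u)=\{0\}$, and (N) holds. Condition (M) holds because $D$ is compact. The level sets of $F(u,\cdot,y)$ can recede only along $\pm\theta$, so $\ell(u)\le1$.

Suppose $y^1,\dots,y^n$ keep the infimum finite at every $u$. For a unit vector $\theta$ and $|t|\le1$, take $u=(\theta\theta^T,t\theta)$. Then
$$F(u,s\theta,y)=s\big(\phi(\langle\theta,y\rangle)-t\big).$$
If $t>0$, letting $s\to+\infty$ shows that $\langle\theta,y^i(u)\rangle>1$ for some $i$. If $t<0$, letting $s\to-\infty$ shows that $\langle\theta,y^i(u)\rangle<-1$ for some $i$. Now let $t\to0$ from both sides. The continuous odd functions $g_i(\theta)=\langle\theta,y^i(\theta\theta^T,0)\rangle$ then satisfy
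$$\max_ig_i(\theta)\ge1,\qquad\min_ig_i(\theta)\le-1.$$
For $n=1$ this is absurd. For $n\ge2$, the map $(g_1-g_n,\dots,g_{n-1}-g_n)$ is a continuous odd map $S^{n-1}\to\mathbb R^{n-1}$ without zeros, which the Borsuk–Ulam theorem [10] forbids. ∎

## 6. An application: closing the duality gap

Let $\Omega$ be compact, and consider the problem
$$\inf\Big\{\sup_{y\in D}F(u,x,y)\ \Big|\ u\in\Omega,\ x\in C\Big\}.\tag{P}$$
The partly convex programs of [17] correspond to $F=f(u,x)+\langle y,g(u,x)\rangle$, with $D$ the cone of multipliers. For a nonempty compact set $M\subset\Omega$, define
$$b_k(M)=\sup_{y^1,\dots,y^k\in D}\ \inf_{u\in M,\,x\in C}\ \max_{i\le k}F(u,x,y^i).$$
Then $b_1$ is the Lagrangian bound used in [2], [17]. Using several multipliers at once is an idea from surrogate duality [7], [12]. Let $\tilde b_k(M)$ be defined in the same way, with continuous maps $y^i:M\to D$ in place of constants. Both numbers are lower bounds for $\inf_{u\in M}\gamma(u)$.

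**Theorem 7.** *(i) Let $M_1\supset M_2\supset\cdots$ be compact subsets of $\Omega$ with intersection $\{u^*\}$, and assume (N) at $u^*$. If $k\ge\ell(u^*)+1$, then $b_k(M_\nu)\to\gamma(u^*)$. In particular, $k=1$ suffices when $C$ contains no line.*

*(ii) If (N) holds at every point, then $\tilde b_{n+1}(\Omega)=\inf\mathrm{(P)}$. If moreover at each point either $\ell\ne1$ or (A) holds, then $\tilde b_1(\Omega)=\inf\mathrm{(P)}$.*

*Proof.* (i) We always have $b_k(M_\nu)\le\gamma(u^*)$. The sets $M_\nu$ eventually lie in any given neighborhood of $u^*$. So Theorem 2 gives $\liminf_\nu b_k(M_\nu)\ge\alpha$ for every $\alpha<\gamma(u^*)$. If $C$ contains no line, then $\ell(u^*)=0$ by Theorem 1.

(ii) Apply Theorem 5 with any constant $\alpha<\inf\mathrm{(P)}$. ∎

A branch and bound method that always subdivides a set of least bound has $b_k(M_\nu)\le\inf\mathrm{(P)}$ along its selected sets. Under the hypotheses of (i), the limit $u^*$, together with any $x^*\in C^*(u^*)$, then solves (P). This extends [17, Theorem 7] from Lagrangians with one coercive section to continuous quasiconvex-quasiconcave functions satisfying (N).

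**Remark 4.** Both counts in Theorem 7 are sharp. In Remark 2, if $\ell(0)\ge1$, then $b_{\ell(0)}(M)=-\infty$ for every compact neighborhood $M$ of $0$. In Theorem 6, $\tilde b_n(\Omega)=-\infty$, although $\inf\mathrm{(P)}=0$ and Golshtein's hypothesis holds at every parameter.
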